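# ECHO: Rotations That Are Exactly Uniform on Every Input in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Many vector quantizers are analyzed with a uniformly random rotation, which takes $\Theta(d^2)$ time to apply, but are implemented with a fast transform. Existing analyses of this substitution cover particular quantizers or leave an error term. We show that, at a polylogarithmic cost, the substitution can be made with no error for all quantizers at once.

We introduce ECHO (**E**xact **C**ascaded **H**adamard **O**rthogonal transform), a random orthogonal matrix $T$ that can be applied in time $kd\,\mathrm{polylog}(d)$. For every choice of $k$ vectors, $(Tx_1,\dots,Tx_k)$ has exactly the distribution it would have under a uniformly random rotation. The circuit size is optimal up to the polylogarithmic factor. With $k=2$, every rotation-based quantizer keeps its bias, its distortion and the entire distribution of its inner product error, at every bit width. The proof bounds the Fourier coefficients of the transform by continuing its rotation angles to complex values, and then removes the remaining error by a small reweighting.

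## 1 Introduction

A vector quantizer stores $x\in\mathbb R^d$ in about $bd$ bits, from which a decoder recovers an approximation $\widetilde x$. Its quality is measured by $\|x-\widetilde x\|^2$, or by the error $\langle y,\widetilde x-x\rangle$ for a query $y$. A standard data-oblivious design draws a uniformly random (Haar) orthogonal matrix $R$, quantizes $Rx$, and lets the decoder undo the rotation. EDEN [VBP+22], RaBitQ [GL24] and TurboQuant [ZDHM25] follow this design, and their guarantees rest on the symmetry of $R$.

Multiplying by $R$ takes quadratic time. Implementations therefore use the randomized Hadamard transform $HD$ [AC09], where $H$ is the normalized Walsh–Hadamard matrix and $D$ is a diagonal matrix of random signs. The symmetry is lost, and each guarantee has to be proved again.

Feng, Indyk, Kapralov, Krachun and Prokhorov [FIK+26] did this for a dithered scalar quantizer. They recovered the mean squared error (MSE) of a dense rotation up to a factor $1+o(1)$ as $b\to\infty$, and the inner product error up to a constant factor. Other analyses compose two or three transforms and approximate the law of a bounded number of output coordinates [BKM+26, ZM26].

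In this paper we ask whether a fast transform has to lose anything. The reconstruction error depends on $R$ only through $Rx$, and the inner product error only through $(Rx,Ry)$. It would therefore suffice to find one fast distribution of matrices that reproduces the law of this pair for all $x$ and $y$ simultaneously. We construct such a distribution. As in [FIK+26], we add continuous randomness to Hadamard transforms. Here it takes the form of random plane rotations inside the transform, so the quantizer itself is left unchanged.

### 1.1 Our results

Throughout, $d\ge2$ is a power of two and $R$ is a Haar matrix in $O(d)$. A *gate* is an orthogonal map that acts on two coordinates and fixes the others. A product of $g$ gates, and its inverse, can be applied with $O(g)$ arithmetic operations.

**Theorem 1.1.** *For every $1\le k\le d$ there is a random orthogonal $d\times d$ matrix $T$ with the following properties.*

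1. *$T$ is always a product of $O(kd\log^{10}d)$ gates.*
2. *For all $x_1,\dots,x_k\in\mathbb R^d$, the tuples $(Tx_1,\dots,Tx_k)$ and $(Rx_1,\dots,Rx_k)$ have the same distribution.*
3. *Given a fixed table of fewer than $d$ bits that depends only on $d$, the gates of $T$ can be sampled exactly with $O(kd\log^{10}d)$ real operations in expectation.*

We know of no earlier construction with $o(d^2)$ gates that satisfies part 2, even for $k=1$.

The number of gates is optimal up to the logarithmic factor. Products of $g$ gates form finitely many smooth $g$-parameter families, while orthonormal $k$-tuples form a manifold of dimension $kd-k(k+1)/2$. Hence part 2 requires $g\ge k(d-1)/2$.

One sample of $T$ can serve a data set of any size, since expectations and union bounds over $k$-tuples transfer unchanged. In particular, $k=2$ suffices for quantization. Let $Q:\mathbb R^d\to\mathbb R^d$ be any measurable map, representing an encoder followed by a decoder. It may use its own independent randomness.

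**Theorem 1.2.** *Let $T$ be the matrix of Theorem 1.1 with $k=2$, and let $\widetilde x=T^\top Q(Tx)$. For all $x,y\in\mathbb R^d$, the pair $(\|\widetilde x-x\|,\langle y,\widetilde x\rangle)$ has the same distribution as it does with $R$ in place of $T$.*

*Suppose further that $\langle Q(z),z\rangle=1$ for unit $z$, and that $v=\mathbb E\|Q(z)-z\|^2$ is finite for $z$ uniform on the sphere. Then for every unit $x$ and every $y$,*
$$
\mathbb E\,\widetilde x=x,\qquad \mathbb E\|\widetilde x-x\|^2=v,\qquad 
\mathbb E\langle y,\widetilde x-x\rangle^2=\frac{v\,(\|y\|^2-\langle x,y\rangle^2)}{d-1},
$$
*and for every $u>0$,*
$$
\mathbb P\Big(|\langle y,\widetilde x-x\rangle|>\frac{u\,\|y\|\,\|\widetilde x-x\|}{\sqrt{d-1}}\Big)\le 2e^{-u^2/2}.
$$

The theorem covers scalar, lattice and trellis quantizers, as well as codebooks and scales chosen after seeing $Tx$.

The normalization $\langle Q(z),z\rangle=1$ is the one used by EDEN and RaBitQ, and it costs one stored scalar. For the Lloyd–Max quantizer, $v\to D_b/(1-D_b)$ as $d\to\infty$ [VBP+22], where $D_b\sim\frac{\pi\sqrt3}{2}4^{-b}$ is its Gaussian distortion. The resulting high-rate inner product constant is about $2.72$. The constants proved with one or two Hadamard transforms are about $8.16$ [LMW26] and $48.4$ [FIK+26], although those bounds are uniform in $d$.

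The same transfer applies outside quantization. For example, $T$ gives exactly the collision probabilities of cross-polytope hashing [AIL+15].

We also give a slower construction for $k=1$ that is in closed form and needs no table.

**Theorem 1.3.** *There is an explicit random product $T$ of $d^{\log_23}-d$ plane rotations and $d^{\log_23}$ random signs such that $Tx$ is exactly uniform on the sphere for every unit $x$.*

### 1.2 Related work

**Randomized Hadamard transforms.** Lin, Mirrokni and Woodruff [LMW26] removed the residual stage of [FIK+26] by using pairwise independent dithers. Two transforms give approximately Gaussian coordinates [BKM+26, ZM26], and three suffice for a fixed block codebook as $d\to\infty$ [BKM+26]. Korakitis and Nakos [KoN26] use a Gaussian diagonal to make individual coordinates exactly Gaussian, at the price of orthogonality. All of these transforms are cheaper than ours, but none reproduces the joint law of the output.

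**Other fast rotations.** Kac's walk brings a fixed vector close to uniform in total variation with $O(d\log d)$ gates [PS17]. That error is additive and never vanishes, so it gives no relative control of rare events. Genz's butterfly matrices [Gen98] take their angles from a uniform point on the sphere, which makes them exact on a coordinate vector. Theorem 1.3 uses the same Beta-distributed angles. Householder Dice [Lu21] simulates a Haar matrix exactly by sampling it lazily. Its state depends on the inputs, so a decoder cannot regenerate it.

**Techniques.** The basic step of our cascade combines restricted isometries [RV08] with random signs [KW11]. Bounding an invariant polynomial by the shortest vector in a complexified orbit is an idea from invariant theory [KN79, FW20]. Passing from approximate to exact uniformity has precedents for finite group actions [AL13], and exact circuits are known for any fixed number of moments [NZO+21]. Theorem 1.1 requires moments of all orders at once, for which we use the Fourier algebra [Eym64].

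## 2 Construction of ECHO

We first describe a baseline transform that is uniform up to a small relative error. The exact variant, given in Appendix A.4, occasionally rejects a sample of the baseline. Write $d=2^J$. The symbols $c,C$ denote positive absolute constants.

For $n=2^j$, the *splitter* $S_n$ is a random orthogonal matrix that divides the energy of any vector almost equally between the upper and lower halves of the coordinates. For $j$ below an absolute constant $j_0$, it is a Haar matrix in $O(n)$. Otherwise
$$S_n=U_nD_n.$$
Here $D_n$ is block diagonal with $n/2$ independent Haar blocks in $O(2)$. The fixed matrix $U_n$ is the normalized Hadamard matrix with rows $l$ and $l+n/2$ exchanged for some values of $l$. These exchanges, chosen in Appendix A.1, form the table in Theorem 1.1.

> **Algorithm 1: Cascaded Hadamard transform**
>
> **Input:** dimension $d=2^J$ and number of rounds $r$.
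>
> **procedure** ROUND
> 1. For $j=1,\dots,J$, let $L_j$ be block diagonal with $d/2^j$ independent copies of $S_{2^j}$.
> 2. Form the *cascade* $K=L_1L_2\cdots L_J$.
> 3. Let $\Theta$ rotate each coordinate plane $(i,\,i+d/2)$ by an independent uniform angle.
> 4. Return $M=K^\top\Theta K$.
>
> **Output:** $T_0=M_r\cdots M_1$, from $r$ independent calls to ROUND.

Each round lies in $SO(d)$ and uses $O(d\log^2d)$ gates.

**Theorem 2.1.** *Let $\beta\ge1$, $k\le cd/J^8$ and $r\ge C\beta kJ^8$. For every $X\in\mathbb R^{d\times k}$ and every measurable set $\mathcal E\subseteq\mathbb R^{d\times k}$,*
$$
(1-d^{-\beta})\,\mathbb P(T_0X\in\mathcal E)\le\mathbb P(RX\in\mathcal E)\le(1+d^{-\beta})\,\mathbb P(T_0X\in\mathcal E).
$$

## 3 Proof sketch of Theorems 1.1 and 2.1

Exactness means that $\mathbb E\,\pi(T)=0$ for every nontrivial irreducible representation $\pi$ occurring in polynomials of $k$ vectors. The polynomials of degree at most $\ell$ in $2k$ vectors form a space of dimension
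$$N_\ell=\binom{2kd+\ell}{\ell}.$$
Our main estimate, Lemma A.7, says that one round contracts each representation of degree $\ell$ by a factor $N_\ell^{-c/(kJ^8)}$. A spectral gap would not be enough. The contraction has to improve with the dimension of the representation, for arbitrarily large $\ell$.

### 3.1 Complex angles

We realize each representation by homogeneous polynomials on the complex cone $\{Z:Z^\top Z=0\}$. Averaging over $\Theta$ makes such a polynomial invariant under real plane rotations, and hence also under rotations by complex angles.

Complex rotations preserve the cone but can shorten $Z$. Shortening $Z$ by a factor $\rho$ bounds the polynomial at $Z$ by $\rho^\ell$ times its maximum on the unit sphere of the cone. The available shortening is determined by the entries $\Omega_{i,i+d/2}$ of the real antisymmetric matrix $\Omega=\operatorname{Im}(ZZ^*)$. Thus all degrees reduce to one small-ball estimate for these entries.

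### 3.2 The cascade

The layer $L_J$ moves a constant fraction of the energy of $\Omega$ into its upper right block. Later layers act independently on the rows and columns of this block. Each layer halves the size of the diagonal sub-blocks while keeping about their proper share of energy. Negative moments of a geometric mean control all the layers together.

### 3.3 Removing the error

After $O(kJ^8)$ rounds, $T_0$ acts on functions of $2k$ vectors like Haar measure with a density $1+F$, where $F$ has a small, absolutely convergent Fourier series. We seek a weight $W$ that corrects all moments of $k$ vectors. This is a linear equation for $W$, and a Neumann series gives a solution uniformly close to $1$. Reweighting leaves the set of possible matrices unchanged, so it preserves the running time.

## 4 Quantization with ECHO: the MSE and inner product guarantees

*Proof of Theorem 1.2.* By orthogonality,
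$$\|\widetilde x-x\|=\|Q(Tx)-Tx\|,\qquad \langle y,\widetilde x\rangle=\langle Ty,Q(Tx)\rangle.$$
Both depend on $T$ only through $(Tx,Ty)$, which proves the first statement.

For the second, put $z=Tx$, $e=Q(z)-z$ and $y_\perp=y-\langle x,y\rangle x$. The normalization gives $e\perp z$, so $\langle y,\widetilde x-x\rangle=\langle Ty_\perp,e\rangle$. Given $z$ and $e$, the vector $Ty_\perp$ is uniform on the sphere of radius $\|y_\perp\|$ in $z^\perp$. The error is therefore conditionally distributed as $\|y_\perp\|\,\|e\|\,\xi$, where $\xi$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$.

The claims follow from $\mathbb E\xi=0$, $\mathbb E\xi^2=1/(d-1)$ and the spherical cap bound $\mathbb P(|\xi|>\varepsilon)\le2e^{-(d-1)\varepsilon^2/2}$. ∎

## 5 A closed-form transform for one vector

*Proof of Theorem 1.3.* Let $T_1$ be a random sign. Given independent copies $A,B,B'$ of $T_n$, set
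$$
T_{2n}=\begin{pmatrix}A&0\\0&B\end{pmatrix}
\begin{pmatrix}\cos\theta\,I&\sin\theta\,I\\-\sin\theta\,I&\cos\theta\,I\end{pmatrix}
\begin{pmatrix}I&0\\0&B'\end{pmatrix},
$$
where $\theta\in[0,\pi/2]$ is independent of them and $\cos^2\theta\sim\mathrm{Beta}(n/2,n/2)$. The number of rotations satisfies $g(2n)=3g(n)+n$, so $g(2^j)=3^j-2^j$. There are $3^j$ signs.

Assume $T_n$ is exact, and let $x=(x_1,x_2)$ be a unit vector. Let $u_1,u_2$ be independent uniform unit vectors in $\mathbb R^n$. Before $A$ and $B$ are applied, the upper half is distributed as $\cos\theta\,x_1+\sin\theta\,\|x_2\|u_2$. The law of its norm does not depend on the direction of $x_1$. It therefore equals the law of the norm of
$$\|x_1\|(\cos\theta\,u_1)+\|x_2\|(\sin\theta\,u_2).$$

Now $(\cos\theta\,u_1,\sin\theta\,u_2)$ is uniform on the sphere of $\mathbb R^{2n}$, and the matrix $(\|x_1\|I\ \ \|x_2\|I)$ has $n$ orthonormal rows. So the squared norm of the upper half is $\mathrm{Beta}(n/2,n/2)$. Finally, $A$ and $B$ give the two halves independent uniform directions, independently of their norms. Hence $T_{2n}x$ is uniform. ∎

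## Limitations

We have not optimized the factor $\log^{10}d$. Algorithm 1 is not competitive with a single Hadamard transform at practical dimensions, and we report no experiments. The table of row exchanges is obtained by the probabilistic method. Exactness is stated in the real-arithmetic model with continuous random variables, as is necessary for a continuous output law. The inputs must be chosen independently of $T$. We do not know whether $O(kd+d\log d)$ gates suffice.

## A Full proof of Theorems 1.1 and 2.1

### A.1 Splitter estimate

For a symmetric matrix $E$, let $\|E\|_{(s)}$ be the largest operator norm of an $s\times s$ principal submatrix. We use two known results.

**Fact A.1** ([RV08]; see [FR13, Lemma 12.36]). *Let $h_1,\dots,h_m\in\mathbb R^n$ be orthonormal with entries $\pm n^{-1/2}$, let $s\le m$, and let $\varepsilon_l$ be independent random signs. Then*
$$\mathbb E\Big\|\sum_l\varepsilon_lh_lh_l^\top\Big\|_{(s)}\le C\sqrt{s/n}\,\log^2n.$$

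**Fact A.2** ([KW11, Theorem 3.1], for one point). *Suppose $\|\Psi^\top\Psi-I\|_{(s)}\le\delta<1/4$. If $y$ is a unit vector and $D$ is a diagonal matrix of independent random signs, then*
$$\mathbb P\big(\big|\|\Psi Dy\|^2-1\big|>4\delta\big)\le4e^{-s/40}.$$

Let $P_+$ and $P_-$ select the upper and lower half of the rows of a matrix. For $n=2^j$ with $j\ge j_0$, put $s=2\lfloor n/(2j^7)\rfloor$. Let $h_l$ be the rows of the normalized Hadamard matrix, and obtain $U_n$ by exchanging rows $l$ and $l+n/2$ when $\varepsilon_l=-1$. The matrices $\Psi_\pm=\sqrt2\,P_\pm U_n$ satisfy
$$\Psi_\pm^\top\Psi_\pm-I=\pm\sum_{l\le n/2}\varepsilon_l\big(h_lh_l^\top-h_{l+n/2}h_{l+n/2}^\top\big).$$
By Fact A.1 and the triangle inequality, we can fix the signs so that
$$\|\Psi_\pm^\top\Psi_\pm-I\|_{(s)}\le\delta:=Cj^{-3/2}.\tag{1}$$
Over all $n\le d$, this fixes fewer than $d$ signs. We take $j_0$ large enough that $\delta\le1/8$ and that the estimates for large $j$ below hold.

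**Lemma A.3.** *There are constants $c_1\le1/2$ and $C_1$ with the following property. Let $n=2^j\ge2$, let $A$ be a nonzero real matrix with $n$ rows, and for either sign put $Y=2\|P_\pm S_nA\|_F^2/\|A\|_F^2$. Then*
$$\mathbb E\,Y^{-t}\le\exp(C_1tj^{-3/2})\qquad\text{for }0\le t\le c_1n/j^8.$$

*Proof.* The variable $Y$ is a fixed convex combination of the corresponding variables for the nonzero columns of $A$. By convexity of $u\mapsto u^{-t}$, we may assume that $A$ is a unit vector $y$. By Jensen's inequality, a bound for one value of $t$ implies the bound for all smaller values.

If $j<j_0$, then $Y/2\sim\mathrm{Beta}(n/4,n/4)$, so $\mathbb E\,Y^{-1/4}<\infty$. These finitely many cases are covered by the choice of constants.

Let $j\ge j_0$, so that $Y=\|\Psi_\pm D_ny\|^2$. The law of $D_n$ is invariant under left multiplication by diagonal signs. Hence Fact A.2 gives
$$\mathbb P(Y<1-4\delta)\le4e^{-s/40}.\tag{2}$$
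We also claim that
$$\mathbb P(Y\le\varepsilon)\le\varepsilon^{s/8}\qquad\text{for }\varepsilon\le n^{-3}.\tag{3}$$

Group the coordinates into the pairs on which $D_n$ acts. Let $I$ consist of the $s/2$ pairs on which $y$ has the largest norm. If $\|y_{I^c}\|\le1/4$, then (1) and $\|\Psi_\pm\|=\sqrt2$ give
$$\sqrt Y\ge\sqrt{7/8}\sqrt{15/16}-\sqrt2/4>1/2$$
for every $D_n$, and (3) is trivial.

Otherwise, each pair in $I$ has norm at least $(8n)^{-1/2}$. Condition on the blocks of $D_n$ outside $I$. By (1), the event $Y\le\varepsilon$ confines $(D_ny)_I$ to a fixed set of diameter at most $3\sqrt\varepsilon$. A uniform point on a circle of radius $\rho$ lies in a given disc of radius $\rho'$ with probability at most $\rho'/\rho$. The $s/2$ pairs are independent, so
$$\mathbb P(Y\le\varepsilon)\le(72n\varepsilon)^{s/4}.$$
This proves (3) for large $j$.

Now take $t=s/(200j)$, and split the expectation at $1-4\delta$ and at $n^{-3}$. By (2) and (3),
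$$\mathbb E\,Y^{-t}\le(1-4\delta)^{-t}+4n^{3t}e^{-s/40}+2n^{-3s/16}\le e^{8\delta t}+1\le e^{9\delta t}.$$
The last two steps hold for large $j$, where in particular $\delta t\ge1$. Since $t\ge cn/j^8$, the lemma follows. ∎

### A.2 Cascade estimate

Set
$$a=\frac{c_1d}{8J^8},\qquad\Delta(\Omega)=\sum_{i\le d/2}|\Omega_{i,i+d/2}|.$$
Until the last paragraph of the paper we assume $k\le a/4$. In particular, $a\ge4$ and $4k<d$.

**Lemma A.4.** *There is a constant $C_2$ such that, for every nonzero real antisymmetric $d\times d$ matrix $\Omega$ of rank at most $8a$ and every $\varepsilon>0$,*
$$\mathbb P\big(\Delta(K\Omega K^\top)\le\varepsilon\|\Omega\|_F\big)\le(C_2\varepsilon)^{2a}.$$

*Proof.* **The first layer.** Write $\Omega=V\Omega_0V^\top$, where $V$ has $m\le8a$ orthonormal columns. Let $A$ be the upper right $\frac d2\times\frac d2$ block of $L_J\Omega L_J^\top$. Then $A=(P_+L_JV)\,\Omega_0\,(P_-L_JV)^\top$. Hence
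$$\|A\|_F\ge\sigma_+\sigma_-\|\Omega\|_F,$$
where $\sigma_\pm$ is the least singular value of $P_\pm L_JV$.

For $\varepsilon\le1$, take an $\varepsilon$-net of the unit sphere of $\mathbb R^m$ with at most $(3/\varepsilon)^m$ points. If $\sigma_\pm\le\varepsilon$, some net point $w$ has $\|P_\pm L_JVw\|\le2\varepsilon$. Lemma A.3 with $t=8a$ and Markov's inequality give
$$\mathbb P(\sigma_\pm\le\varepsilon)\le(3/\varepsilon)^m(8e^{C_1}\varepsilon^2)^{8a}\le(24e^{C_1}\varepsilon)^{8a}.$$
Integrating yields $\mathbb E\,\sigma_\pm^{-4a}\le C^{a}$. By the Cauchy–Schwarz inequality,
$$\mathbb E\,(\|A\|_F/\|\Omega\|_F)^{-2a}\le C^{a}.\tag{4}$$

**The remaining layers.** For $n=2^j\le d/2$, consider the upper right block after the layers $L_J,\dots,L_{j+1}$ have been applied. Let $A_1,\dots,A_{d/(2n)}$ be its $n\times n$ diagonal sub-blocks, and define
$$\Gamma_n=\prod_i\big(\|A_i\|_F^2/n^2\big)^n.$$
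Then $\Gamma_{d/2}=(2\|A\|_F/d)^d$. By the inequality of arithmetic and geometric means, $\Gamma_1\le(2\Delta(K\Omega K^\top)/d)^d$.

For $j\ge1$, the layer $L_j$ replaces $A_i$ by $SA_iS'^\top$. Here $S$ and $S'$ are independent copies of $S_n$, and different values of $i$ use independent pairs. Put
$$Y_\pm=\frac{2\|P_\pm SA_i\|_F^2}{\|A_i\|_F^2},\qquad 
Y'_\pm=\frac{2\|P_\pm SA_iS'^\top P_\pm^\top\|_F^2}{\|P_\pm SA_i\|_F^2}.$$
Block $i$ contributes the factor $(Y_+Y_-Y'_+Y'_-)^{n/2}$ to $\Gamma_{n/2}/\Gamma_n$. Lemma A.3 applies to $Y_\pm$, and conditionally on $S$ it applies to $Y'_\pm$. In particular, all the sub-blocks are almost surely nonzero.

Let $\alpha=2a/d$, and note that $2\alpha n\le c_1n/j^8$. Hölder's inequality gives
$$\mathbb E\,(Y_+Y_-Y'_+Y'_-)^{-\alpha n/2}\le\exp(2C_1\alpha nj^{-3/2}).$$
Multiplying over the $d/(2n)$ independent blocks,
$$\mathbb E\big[\Gamma_{n/2}^{-\alpha}\mid L_J,\dots,L_{j+1}\big]\le\exp(2C_1aj^{-3/2})\,\Gamma_n^{-\alpha}.$$
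Since $\sum_jj^{-3/2}<\infty$, iteration gives
$$\mathbb E\big[(\Delta(K\Omega K^\top)/\|A\|_F)^{-2a}\mid L_J\big]\le C^a.$$
Combine this with (4) and apply Markov's inequality. ∎

### A.3 Spectral estimate

The group $SO(d)$ acts on polynomials in $Z\in\mathbb C^{d\times\kappa}$ by $(gf)(Z)=f(g^\top Z)$. Write $\pi_\lambda$ for its irreducible unitary representation of highest weight $\lambda$, and put $|\lambda|=\sum_i|\lambda_i|$. Let $\Lambda_\kappa$ be the set of integer weights $(\lambda_1,\dots,\lambda_\kappa,0,\dots,0)$ with $\lambda_1\ge\dots\ge\lambda_\kappa\ge0$.

**Fact A.5** ([Gel74, KV78]). *Let $2\kappa<d$. The irreducible representations occurring in polynomials of degree at most $\ell$ on $\mathbb C^{d\times\kappa}$ are exactly the $\pi_\lambda$ with $\lambda\in\Lambda_\kappa$ and $|\lambda|\le\ell$. A copy $V_\lambda$ of $\pi_\lambda$ is generated by the following homogeneous polynomial of degree $|\lambda|$:*
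$$h_\lambda(Z)=\prod_{m=1}^{\kappa}\Big[\det\big(Z_{p,q}+\mathrm iZ_{p+d/2,q}\big)_{p,q\le m}\Big]^{\lambda_m-\lambda_{m+1}}.$$

In this subsection $\kappa=2k$. Let $\mathcal N=\{Z\in\mathbb C^{d\times\kappa}:Z^\top Z=0\}$. For a homogeneous polynomial $f$, define
$$|f|_*=\sup\{|f(Z)|:Z\in\mathcal N,\ \|Z\|_F=1\}.$$
This seminorm is $O(d)$-invariant. The matrix with columns $e_q-\mathrm ie_{q+d/2}$ lies in $\mathcal N$, and $h_\lambda$ does not vanish there. By irreducibility, $|\cdot|_*$ is therefore a norm on $V_\lambda$.

Put $\Omega(Z)=\operatorname{Im}(ZZ^*)$, taken entrywise. This matrix is real and antisymmetric, has rank at most $2\kappa$, and satisfies $\Omega(KZ)=K\Omega(Z)K^\top$.

For $Z\in\mathcal N$ we have $\operatorname{tr}(ZZ^*\,\overline{ZZ^*})=0$, so the real and imaginary parts of $ZZ^*$ have equal Frobenius norms. Since $ZZ^*$ has rank at most $\kappa$,
$$\|\Omega(Z)\|_F^2=\tfrac12\|ZZ^*\|_F^2\ge\frac1{2\kappa}\qquad(Z\in\mathcal N,\ \|Z\|_F=1).\tag{5}$$

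**Lemma A.6.** *Let $f$ be homogeneous of degree $\ell$, and let $Z\in\mathcal N$ with $\|Z\|_F=1$. Then*
$$|\mathbb E_\Theta f(\Theta Z)|\le|f|_*\exp\big(-\ell\,\Delta(\Omega(Z))^2\big).$$

*Proof.* The polynomial $f_0(Z)=\mathbb E_\Theta f(\Theta Z)$ is homogeneous of degree $\ell$, and $|f_0|_*\le|f|_*$. Let $\Theta_\theta$ rotate the planes $(i,i+d/2)$ by the angles $\theta_i$. The identity $f_0(\Theta_\theta Z)=f_0(Z)$ holds for real $\theta$, and both sides are entire in $\theta$. It therefore holds for complex $\theta$.

Also $\Theta_\theta^\top\Theta_\theta=I$ for complex $\theta$, so $\Theta_\theta Z\in\mathcal N$. Thus
$$|f_0(Z)|\le|f|_*\inf_{\theta\in\mathbb C^{d/2}}\|\Theta_\theta Z\|_F^{\ell}.$$

Let $u$ and $w$ be rows $i$ and $i+d/2$ of $Z$. Put $m_i=\|u\|^2+\|w\|^2$ and $\omega_i=\Omega(Z)_{i,i+d/2}$. The rotation multiplies $u\pm\mathrm iw$ by $e^{\pm\mathrm i\theta_i}$, and $m_i$ is the average of $\|u+\mathrm iw\|^2$ and $\|u-\mathrm iw\|^2$. The infimum of the contribution of these two rows to $\|\Theta_\theta Z\|_F^2$ is therefore
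$$\|u+\mathrm iw\|\,\|u-\mathrm iw\|=\sqrt{m_i^2-4\omega_i^2}.$$
The triangle inequality in $\mathbb R^2$ gives
$$\Big(\sum_i\sqrt{m_i^2-4\omega_i^2}\Big)^2+\Big(\sum_i2|\omega_i|\Big)^2\le\Big(\sum_im_i\Big)^2=1.$$
Hence $|f_0(Z)|\le|f|_*\big(1-4\Delta(\Omega(Z))^2\big)^{\ell/4}$, which implies the claim. ∎

**Lemma A.7.** *Let $M$ be one round. For every $\lambda\in\Lambda_{2k}$ with $|\lambda|=\ell\ge1$,*
$$\|\mathbb E\,\pi_\lambda(M)\|_{\mathrm{op}}\le N_\ell^{-c/(kJ^8)}.$$

*Proof.* Since $M^{-1}$ has the law of $M$, the operator $\mathbb E\,\pi_\lambda(M)$ is self-adjoint. Its operator norm equals its spectral radius, which is at most its norm on $(V_\lambda,|\cdot|_*)$.

Fix $f\in V_\lambda$ and $Z\in\mathcal N$ with $\|Z\|_F=1$. Condition on $K$, and apply Lemma A.6 to the polynomial $f(K^\top\cdot)$ at the point $KZ$. This gives
$$|\mathbb Ef(MZ)|\le|f|_*\,\mathbb E\exp\big(-\ell\,\Delta(K\Omega(Z)K^\top)^2\big).$$
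By Lemma A.4 and (5), the variable $2\kappa C_2^2\,\Delta(K\Omega(Z)K^\top)^2$ stochastically dominates $U^{1/a}$, where $U$ is uniform on $[0,1]$. So
$$\|\mathbb E\,\pi_\lambda(M)\|_{\mathrm{op}}\le\psi(\tau):=\mathbb E\,e^{-\tau U^{1/a}},\qquad\tau=\frac{\ell}{2\kappa C_2^2}.$$

We bound $\psi$ in three ranges.

- If $\tau\le a/2$, then $U^{1/a}\ge1+(\ln U)/a$ and $a\ge4$ give $\psi(\tau)\le e^{-\tau}/(1-\tau/a)\le e^{-\tau/2}$.
- If $a/2\le\tau\le2a$, monotonicity gives $\psi(\tau)\le e^{-a/4}$.
- If $\tau\ge2a$, then $\psi(\tau)\le\int_0^\infty au^{a-1}e^{-\tau u}\,du\le(a/\tau)^a$.

In every range,
$$\ln\frac1{\psi(\tau)}\ge\frac a5\ln\Big(1+\frac\tau a\Big)\ge ca\ln\Big(1+\frac{\ell}{\kappa a}\Big).\tag{6}$$

If $\ell\le\kappa a$, the right side of (6) is at least $c\ell/(2\kappa)$, while $\ln N_\ell\le\ell\ln(\kappa d+1)\le2\ell J$. If $\ell>\kappa a$, then
$$\ln N_\ell\le\kappa d\,\ln\Big(e\Big(1+\frac\ell{\kappa d}\Big)\Big)\le C\kappa d\,\ln\Big(1+\frac\ell{\kappa a}\Big).$$
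Since $d/a=O(J^8)$, in both cases $\ln N_\ell\le CkJ^8\ln(1/\psi(\tau))$. ∎

### A.4 An exact variant of Algorithm 1

Integrals below are over Haar measure on $SO(d)$. Since $k<d$, this measure and Haar measure on $O(d)$ induce the same law on any $k$ vectors.

Let $\mathcal M_\kappa$ be the span of the matrix entries of the $\pi_\lambda$ with $\lambda\in\Lambda_\kappa$. By Fact A.5, it is the space of matrix coefficients of the action on polynomials in $\kappa$ vectors. It is therefore closed under complex conjugation. Polynomials in $2k$ vectors form the tensor square of polynomials in $k$ vectors, so
$$\mathcal M_k\cdot\mathcal M_k\subseteq\mathcal M_{2k}.\tag{7}$$

For a function $F(g)=\sum_\lambda\operatorname{tr}(A_\lambda\pi_\lambda(g))$ and $\beta\ge0$, define
$$\|F\|_\beta=\sum_\lambda N_{|\lambda|}^\beta\,\|A_\lambda\|_{\mathrm{tr}},$$
where $\lambda$ ranges over all highest weights and $\|\cdot\|_{\mathrm{tr}}$ is the trace norm. The functions of finite norm form a Banach space, and
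$$\sup|F|\le\|F\|_0\le\|F\|_\beta,\qquad\|FF'\|_\beta\le\|F\|_\beta\|F'\|_\beta.$$

To check the last inequality, consider one term from each factor. Their product is $\operatorname{tr}\big((A\otimes A')(\pi_\lambda\otimes\pi_\mu)(g)\big)$. Decomposing the tensor product takes diagonal blocks and partial traces of $A\otimes A'$, which does not increase the total trace norm. Each constituent $\pi_\nu$ has $|\nu|\le|\lambda|+|\mu|$, and $N_{\ell+\ell'}\le N_\ell N_{\ell'}$.

**Lemma A.8.** *Let $\beta\ge1$ and $r\ge C\beta kJ^8$. There is a real continuous function $W$ on $SO(d)$ such that $\|W-1\|_\beta\le1$, $\sup|W-1|\le d^{-\beta}$, and*
$$\mathbb E[W(T_0)\varphi(T_0)]=\int\varphi\qquad\text{for all }\varphi\in\mathcal M_k.\tag{8}$$

*Proof.* Define
$$F(g)=\sum_{0\ne\lambda\in\Lambda_{2k}}(\dim\pi_\lambda)\,\operatorname{tr}\big((\mathbb E\,\pi_\lambda(T_0))^*\,\pi_\lambda(g)\big).$$
The rounds are independent, so $\mathbb E\,\pi_\lambda(T_0)=(\mathbb E\,\pi_\lambda(M))^r$. By Fact A.5, the sum of $(\dim\pi_\lambda)^2$ over $\lambda\in\Lambda_{2k}$ with $|\lambda|=\ell$ is at most $N_\ell^2$. Lemma A.7 and $N_\ell\ge2d\ell$ now give
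$$\|F\|_\beta\le\sum_{\ell\ge1}N_\ell^{\,\beta+2-cr/(kJ^8)}\le\sum_{\ell\ge1}N_\ell^{-2}\le\frac12.$$

The function $F$ is real, because the family of representations in its definition is closed under conjugation. Schur orthogonality gives
$$\mathbb E\,\varphi(T_0)=\int\varphi\,(1+F)\tag{9}$$
for $\varphi\in\mathcal M_{2k}$, and hence for uniform limits of such functions.

Let $\Pi$ keep only the Fourier terms with $\lambda\in\Lambda_k$. It is a contraction and preserves real functions. The operator $\mathcal Lh=\Pi(Fh)$ has norm at most $1/2$ for $\|\cdot\|_\beta$. So
$$W=\sum_{m\ge0}(-\mathcal L)^m1$$
is real and satisfies
$$\|W-1\|_\beta\le1,\qquad\Pi W=W,\qquad W+\Pi(FW)=1.$$
For $\varphi\in\mathcal M_k$, (7) shows that $W\varphi$ is a uniform limit of elements of $\mathcal M_{2k}$. Therefore (9) gives
$$\mathbb E[W(T_0)\varphi(T_0)]=\int\varphi\,(W+FW)=\int\varphi\,\Pi(W+FW)=\int\varphi.$$

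We bound $\sup|W-1|$ through a truncation estimate that the sampler will also use. Let $\Pi_\ell$ keep the terms with $\lambda\in\Lambda_k$ and $|\lambda|\le\ell$. The same series gives a unique solution $W_\ell$ of $W_\ell+\Pi_\ell(FW_\ell)=1$. Applying $\Pi_\ell$ to the equation for $W$ and subtracting, we get
$$(W-W_\ell)+\Pi_\ell\big(F(W-W_\ell)\big)=W-\Pi_\ell W.$$
Since $\|F\|_0\le1/2$ and $\|W-1\|_\beta\le1$,
$$\sup|W-W_\ell|\le2\|W-\Pi_\ell W\|_0\le2N_{\ell+1}^{-\beta}.\tag{10}$$
Finally, $F$ has no constant term, so $W_0=1$. Thus (10) gives $\sup|W-1|\le2N_1^{-\beta}\le d^{-\beta}$. ∎

*Proof of Theorem 2.1, and of parts 1 and 2 of Theorem 1.1 for $k\le a/4$.* Let $T$ have density $W$ with respect to the law of $T_0$. This is a probability distribution, because $W>0$ and (8) holds for $\varphi=1$.

For every $X\in\mathbb R^{d\times k}$ and every polynomial $f$, the function $g\mapsto f(gX)$ belongs to $\mathcal M_k$. By (8), $TX$ and $RX$ have the same moments. Both are bounded, so they have the same law. In other words,
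$$\mathbb P(RX\in\mathcal E)=\mathbb E\big[W(T_0)\mathbf 1\{T_0X\in\mathcal E\}\big].$$
The bound on $W-1$ now proves Theorem 2.1. For constant $\beta$ and $r=\lceil C\beta kJ^8\rceil$, the matrix $T$ is a product of $O(rdJ^2)=O(kd\log^{10}d)$ gates. ∎

### A.5 Sampling the exact transform

We use rejection sampling and evaluate $W$ only as accurately as each decision requires. This is the series method of [Dev86].

> **Algorithm 2: ECHO**
> 1. Sample $T_0$ by Algorithm 1, and sample $u$ uniformly from $[0,2]$.
> 2. Find the least $\ell\ge0$ with $|u-W_\ell(T_0)|>2N_{\ell+1}^{-\beta}$.
> 3. If $u<W_\ell(T_0)$, return $T_0$. Otherwise start again.

*Proof of part 3 of Theorem 1.1.* By (10), a trial almost surely accepts exactly when $u<W(T_0)$. It accepts with probability $1/2$, and the accepted matrix has the law of $T$. Let $g$ be the number of gates in $T_0$. Step 1 costs $O(g)$ operations, and $W_0=1$.

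We claim that for $\ell\ge1$, the value $W_\ell(T_0)$ can be computed with $gN_\ell^{C_3}$ operations, where the constant $C_3$ does not depend on $\beta$. Let $\rho$ be the representation on polynomials of degree at most $\ell$ in $k$ vectors. Its dimension is at most $N_\ell$. By Fact A.5 and (9), $W_\ell$ is the unique function in the span of the entries of $\rho$ such that
$$\mathbb E[W_\ell(T_0)\rho(T_0)]=\int\rho.$$
This is a linear system of size at most $N_\ell^2$, whose coefficients are the entries of $\mathbb E\,(\rho\otimes\rho)(T_0)$.

To compute these coefficients for one round, first average over $\Theta$. Then conjugate successively by the factors of $K$, averaging over each random block. Each such average, like $\int\rho$, is a Haar average over a subgroup in a representation of dimension at most $N_\ell^4$. It is the orthogonal projection onto the invariant vectors. Gaussian elimination finds these from the Lie algebra generators and, for an $O(n)$ block, one reflection. Multiplying over the rounds, solving the system and evaluating $\rho(T_0)$ gate by gate proves the claim.

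Step 2 reaches a given $\ell\ge1$ with probability at most $2N_\ell^{-\beta}$. With $\beta=C_3+2$, its expected cost is at most
$$O(1)+\sum_{\ell\ge1}2gN_\ell^{-2}=O(g).$$
This proves part 3 for $k\le a/4$.

Finally, if $k>a/4$, take $T=R$. Revealing its columns one at a time writes a Haar matrix as a product of $O(d^2)$ gates, which can be sampled with $O(d^2)$ operations. In this range $d^2=O(kd\log^8d)$, so all three parts of Theorem 1.1 hold. ∎
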